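# A Short Proof of the Complexity of Window Validity over a Fixed Object Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream reasoner that discards old facts may lose answers. The window validity problem asks whether a given window size rules this out for a given query. Ronca, Kaminski, Cuenca Grau and Horrocks determined its complexity for forward-propagating temporal Datalog, assuming full materialisation, unary coding of numbers and a fixed finite object domain. The problem is ExpSpace-complete, and it is coNExp-complete for non-recursive queries if the domain has at least two objects. With a bounded number of object variables per rule, these bounds become PSpace and coNP. We give a short, self-contained proof of all four results. The main simplification is in the lower bounds for recursive queries, where a deterministic simulation and a monotonicity argument replace a reduction from containment of succinct regular expressions.

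## 1 Introduction

Rule-based stream reasoners answer a standing query over an unbounded sequence of timestamped facts. To save memory, they retain only the facts in a window of recent time points. How large this window must be depends on how the rules interact.

**Example 1.** In a monitoring system, an alarm starts a permanent alert. Whenever the alert holds, the operator is notified at once and again two time points later:

$$
\begin{aligned}
\mathsf{Alarm}(t)&\to\mathsf{Alert}(t), & \mathsf{Alert}(t)&\to\mathsf{Alert}(t+1),\\
\mathsf{Alert}(t)&\to\mathsf{Notify}(t), & \mathsf{Alert}(t)&\to\mathsf{Notify}(t+2).
\end{aligned}
$$

The last rule seems to require a window of size two. Since an alert never ends, however, this rule is redundant and size one suffices. If an alert could end, the smaller window would lose notifications.

Ronca et al. (2018a) studied the problem of deciding whether a window is large enough. It is undecidable in general, and their main result, Theorem 3 below, gives its exact complexity when input facts mention only objects from a fixed finite set.

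Their proof passes through query containment. The upper bounds use an automata construction and, for non-recursive queries, a reduction from an earlier paper. The lower bounds for recursive queries start from the hardness of containment for regular expressions, with and without exponentiation. Expressions are translated into programs, and the translation is verified by two structural inductions with seven cases each. Reductions from 3-Sat and exponential tiling handle non-recursive queries.

We show that much less is needed.

- In Section 4.1, we obtain all upper bounds by running the stream reasoner with two window sizes on a guessed input. No automata or earlier containment results are required.
- In Section 4.2, we obtain all lower bounds directly from Turing machines. For recursive queries we follow Example 1: an input fact starts a deterministic machine, and the "alert" lasts until the machine rejects. Several input facts start several simulations, which may corrupt each other. By monotonicity, this can only prolong the alert, so the program need not detect or prevent it. For non-recursive queries, one construction gives both bounds.

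Beyond the basic semantics of Datalog, we use only Savitch's theorem, polynomial-time propositional Horn inference, and the locality of Turing machine steps.

## 2 Preliminaries

We work in the setting of Ronca et al. (2018a).

**Syntax.** Constants are *objects* or *time points* (non-negative integers), and variables have the same two sorts. A *rigid* predicate has only object arguments. A *temporal* predicate also has a final time argument. Each predicate is extensional (EDB) or intensional (IDB). A *fact* is an atom whose arguments are constants, and a *dataset* is a possibly infinite set of EDB facts. Rules are *safe*: each head variable occurs in the body. A rule with a non-empty body has an IDB head.

A rule is *forward-propagating* if either all its atoms are rigid, or

- its head is temporal,
- each time argument has the form $t+k$, for one variable $t$ and an integer *offset* $k$, and
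- no body offset exceeds the head offset.

Its *radius* is zero in the first case, and the head offset minus the least body offset in the second.

An *fp-query* $Q=\langle G,\Pi\rangle$ consists of a finite set $\Pi$ of such rules and a temporal IDB predicate $G$ occurring in no body. Its radius is the largest radius of its rules. We write $\Pi^w$ for the set of rules of radius at most $w$, and $Q^w$ for $\langle G,\Pi^w\rangle$. The query is *non-recursive* if its predicate dependency graph is acyclic, and *object-ground* if it has no object variables. Numbers are coded in unary.

**Semantics.** An *instance* of a rule substitutes objects for the object variables and an integer for $t$, so that all time arguments evaluate to time points. A *$\Pi$-derivation* from a set $F$ of facts is a finite tree of facts. Each node is either a leaf belonging to $F$, or the head of an instance of a rule in $\Pi$ whose body facts are the node's children. The facts *entailed* by $\Pi\cup F$ are the roots of such trees. The set $Q(D)$ of *answers* consists of the $G$-facts entailed by $\Pi\cup D$.

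Entailment is monotone in $\Pi$ and $F$. Our conventions on offsets and instances also give two properties that the original proofs rely on as well.

**(F1)** In a derivation from $F$, rigid nodes have only rigid children, and time never increases towards the leaves. By safety, the subtree of each temporal node has a temporal leaf in $F$. Hence all times in the derivation lie between the least time in $F$ and the time of the root.

**(F2)** If all times in $F\cup\{\alpha\}$ are at least $d$, subtracting $d$ from each of them does not change whether $\Pi\cup F$ entails $\alpha$. Indeed, by (F1), derivations can be shifted in both directions.

## 3 The Window Validity Problem

Fix an fp-query $Q=\langle G,\Pi\rangle$ and a window size $w\ge0$. The full materialisation algorithm $A_w$ initialises its memory $M$ to the rigid facts of the input dataset $D$. In each round $\tau=0,1,\dots$, it does the following.

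1. Add to $M$ the facts of $D$ at time $\tau$.
2. Add to $M$ all IDB facts at time $\tau$ entailed by $\Pi\cup M$, and output the $G$-facts among them.
3. Delete from $M$ all facts at time $\tau-w$.

The size $w$ is *valid* for $Q$ over a class of datasets if, for each $D$ in the class, $A_w$ outputs in each round $\tau$ exactly the answers in $Q(D)$ at time $\tau$. The following characterisation is due to Ronca et al. (2018a). We include a proof.

**Lemma 2.** *In round $\tau$, algorithm $A_w$ outputs exactly the answers in $Q^w(D)$ at time $\tau$. Thus $w$ is valid if and only if $Q(D)\subseteq Q^w(D)$ for each $D$ in the class.*

*Proof.* Let $H$ be the set of facts entailed by $\Pi^w\cup D$. We show by induction on $\tau$ that, after Step 2, $M$ and $H$ have the same facts at time $\tau$. By the induction hypothesis, just before Step 2 the memory consists of the rigid facts of $D$, the facts of $D$ at $\tau$, and the facts of $H$ at times in $[\tau-w,\tau-1]$.

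By (F1), a $\Pi$-derivation from $M$ of a fact at $\tau$ stays within $[\tau-w,\tau]$, so it uses only rules of $\Pi^w$. Since $M\subseteq H$, its root is in $H$.

Conversely, take a $\Pi^w$-derivation from $D$ of a fact at $\tau$. Cut each branch at its first temporal node earlier than $\tau$, if there is one. Such a node is in $H$ and has a parent at $\tau$. Its time is therefore at least $\tau-w$, and it belongs to $M$. The remaining leaves from $D$ are rigid or at $\tau$, so the result is a derivation from $M$.

The last statement follows because $Q^w(D)\subseteq Q(D)$ by monotonicity. ∎

## 4 Complexity for a Fixed Object Domain

For a fixed finite set $O$ of objects, let $\mathrm{Window}_O$ be the following problem: given $Q$ and $w$, decide whether $w$ is valid for $Q$ over the datasets that mention only objects in $O$. The query itself may mention other objects.

**Theorem 3** (Ronca et al. 2018a)**.** *For each finite $O$ and each fixed $k\ge0$, the problem $\mathrm{Window}_O$ is*

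1. *ExpSpace-complete for fp-queries;*
2. *PSpace-complete for fp-queries with at most $k$ object variables per rule;*
3. *in coNExp for non-recursive fp-queries, and coNExp-complete if $|O|\ge2$;*
4. *coNP-complete for non-recursive fp-queries with at most $k$ object variables per rule.*

*For object-ground queries, items 2 and 4 also hold over the class of all datasets.*

### 4.1 Upper Bounds

Let $\Pi_O$ be obtained from $\Pi$ by replacing object variables, in all possible ways, with objects occurring in $O$ or $\Pi$. Let $g$ be the total size of $\Pi$ and $\Pi_O$. Then $g$ is at most exponential in the size of $Q$, and it is polynomial if the number of object variables per rule is bounded. The next lemma therefore gives the upper bounds in items 1–4.

**Lemma 4.** *Validity over datasets with objects in $O$ is decidable in space polynomial in $g$. For non-recursive queries, invalidity is decidable in non-deterministic time polynomial in $g$.*

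*Proof.* Let $\rho\le g$ be the radius of $Q$. By Lemma 2, every $w\ge\rho$ is valid, so assume $w<\rho$. Call an EDB fact over $O$ *relevant* if it occurs in $\Pi_O$ when time arguments are ignored. By safety, derivations from datasets over $O$ use only instances of $\Pi_O$, so the other input facts do not affect the answers to $Q$ or $Q^w$.

Guess a set of relevant rigid facts and run $A_w$ and $A_\rho$ side by side, guessing a common set of relevant input facts in each round. Accept as soon as their outputs differ. Since $\rho$ is valid, some branch accepts if and only if $w$ is invalid.

Each memory holds at most $g$ rigid facts, and at most $g$ facts for each of at most $\rho+1$ time points. By (F2), we can store all times, including the current one, relative to $\max(0,\tau-\rho)$. By (F1), Step 2 is propositional Horn inference over the instances of $\Pi_O$ within the window. Each round thus takes time and space polynomial in $g$, independently of $\tau$. The first claim follows from Savitch's (1970) theorem: for $s$ at least logarithmic, acceptance in non-deterministic space $s$ is decidable in deterministic space $O(s^2)$, whether or not all branches halt.

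Now let $Q$ be non-recursive, and let $\alpha\in Q(D)\setminus Q^w(D)$ have time $\tau$. No predicate repeats along a branch of a derivation of $\alpha$, so all times in the derivation lie in $[\tau-g\rho,\tau]$. Delete the temporal facts outside this interval from $D$. Then $\alpha$ is still an answer to $Q$ and, by monotonicity, still not an answer to $Q^w$. By (F2), we may now assume $\tau\le g\rho$. Hence it suffices to run the procedure for $g\rho+1$ rounds. ∎

If $Q$ is object-ground, input facts with objects outside $Q$ match no body atom. Taking $O$ to be the set of objects in $Q$ thus gives the upper bounds over all datasets.

### 4.2 Lower Bounds

**Machines.** We use the usual tableau description of computations (see, e.g., Sipser 2012). Consider a deterministic one-tape machine on a circular tape of $N=2^n$ cells. A configuration is a word of length $N$ over an alphabet $\Gamma$ of tape symbols and *head symbols*, the latter being pairs of a state and a tape symbol. It contains exactly one head symbol. A head symbol is *rejecting* if its state is the rejecting state, and *live* otherwise. Halting configurations repeat forever. There is a function $f:\Gamma^3\to\Gamma$ such that each run $\gamma_0,\gamma_1,\dots$ satisfies

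$$\gamma_{j+1}(i)=f\big(\gamma_j(i-1),\gamma_j(i),\gamma_j(i+1)\big),$$

with positions taken modulo $N$. For an input word $u$, let $u_0\dots u_m\in\Gamma^*$ be $u$ between end markers, with the head on the left marker in the initial state.

For each language $L$ in the following classes, there are a machine and a choice of $n$, polynomially bounded in $|u|$ and with $N>m+1$, that have the stated property.

**(T1)** For $L\in$ ExpSpace: $u\in L$ if and only if the run from $u_0\dots u_m\square\dots\square$ never rejects, where $\square$ is the blank.

**(T2)** For $L\in$ NExp: $u\in L$ if and only if, for some $v\in\{0,1\}^{N-m-1}$, none of the first $N$ configurations of the run from $u_0\dots u_mv$ is rejecting.

For (T1), take a decider for $L$ and let $N$ exceed its space bound. For (T2), take a verifier that reads its certificate from an initial segment of $v$ and works on a second track, and let $N$ exceed its time bound. In both cases we take a machine that never moves left of the first cell, so the head never wraps around. The same choices give (T1) for PSpace and (T2) for NP with $n=O(\log|u|)$.

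**Positions.** Fix two objects $\bar0$ and $\bar1$, and let $[i]$ be the $n$-tuple over them that represents $i$ in binary. Bold letters denote tuples of distinct variables, and $\mathit{Bits}(\dots)$ abbreviates the conjunction of $\mathit{Bit}(x)$ over all listed variables $x$. Let $\Pi_{\mathrm{num}}$ consist of the IDB facts $\mathit{Bit}(\bar0)$, $\mathit{Bit}(\bar1)$ and $\mathit{Succ}([N-1],[0])$, together with the following rules for each length $0\le|\mathbf p|<n$. Both halves of each head have length $n$.

$$
\begin{aligned}
\mathit{Bits}(\mathbf p)&\to\mathit{Succ}(\mathbf p\,\bar0\,\bar1\cdots\bar1,\ \mathbf p\,\bar1\,\bar0\cdots\bar0)\\
\mathit{Bits}(\mathbf p,\mathbf q,\mathbf q')&\to\mathit{Less}(\mathbf p\,\bar0\,\mathbf q,\ \mathbf p\,\bar1\,\mathbf q')
\end{aligned}
$$

This rigid, non-recursive program defines successor modulo $N$ and the strict order on $\{0,\dots,N-1\}$.

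All queries below are obtained by listing rules of a fixed set of shapes, and can be computed from $u$ in logarithmic space.

**Lemma 5.** *Over any class of datasets containing $\{S(0)\}$, for $S$ a unary temporal EDB predicate, validity of window size $1$ is ExpSpace-hard for fp-queries and PSpace-hard for object-ground fp-queries.*

*Proof.* Let $L\in$ ExpSpace, and let $\gamma_0,\gamma_1,\dots$ be the run on $u$ given by (T1). The query $Q$ has output predicate $G$, and $S$ is its only EDB predicate. Its program extends $\Pi_{\mathrm{num}}$ with the following rules, where $a,b,c$ range over $\Gamma$.

$$
\begin{align}
S(t)&\to C_{u_i}([i],t)\qquad(0\le i\le m)\tag{1}\\
S(t)\land\mathit{Less}([m],\mathbf x)&\to C_\square(\mathbf x,t)\tag{2}\\
\mathit{Succ}(\mathbf x,\mathbf y)\land\mathit{Succ}(\mathbf y,\mathbf z)\land{}\qquad&\notag\\
C_a(\mathbf x,t)\land C_b(\mathbf y,t)\land C_c(\mathbf z,t)&\to C_{f(a,b,c)}(\mathbf y,t+1)\tag{3}\\
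C_a(\mathbf x,t)&\to G(t)\qquad(a\text{ a live head symbol})\tag{4}\\
C_a(\mathbf x,t)&\to G(t+2)\tag{5}
\end{align}
$$

The query $Q^1$ omits exactly the rules (5). On a singleton dataset $\{S(s)\}$, the $C$-facts entailed by either program are exactly

$$C_{\gamma_j(i)}([i],s+j)\qquad\text{for }0\le i<N\text{ and }j\ge0.\tag{$*$}$$

Indeed, none holds before $s$ by (F1), rules (1) and (2) produce $\gamma_0$ at time $s$, and rules (3) produce each further configuration from the previous one.

Suppose $u\in L$, so that every $\gamma_j$ contains a live head symbol. Let $D$ be any dataset and let $G(\tau)\in Q(D)$. By (F1), $D$ contains some $S(s)$ with $s\le\tau$. Applying (4) to the head symbol of $\gamma_{\tau-s}$ in $(*)$, and then monotonicity, gives

$$G(\tau)\in Q^1(\{S(s)\})\subseteq Q^1(D).$$

By Lemma 2, size $1$ is valid.

Suppose $u\notin L$, so that $\gamma_j$ is rejecting for all $j$ from some $h$ onwards. On $\{S(0)\}$, by $(*)$, the fact $G(h+2)$ follows by (5) but not by (4). By Lemma 2, size $1$ is invalid.

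For $L\in$ PSpace, each rule has at most $3n=O(\log|u|)$ object variables. Grounding them over $\{\bar0,\bar1\}$ gives an object-ground query of polynomial size. It has the same derivations, since $S$ has no object arguments. ∎

Without recursion, we let the dataset supply the computation. The query checks that the supplied table is complete and free of errors, a pattern due to Benedikt and Gottlob (2010).

**Lemma 6.** *Validity of window size $0$ is coNExp-hard for non-recursive fp-queries over datasets with objects in $O$, provided that $|O|\ge2$. It is coNP-hard for object-ground non-recursive fp-queries, both for every $O$ and over all datasets.*

*Proof.* Let $L\in$ NExp, take the machine from (T2), and choose $\bar0,\bar1\in O$. A rigid EDB fact $T_a([i],[j])$ says that cell $i$ of configuration $j$ contains $a$. The only other EDB predicate is $S$. The program of $Q$ extends $\Pi_{\mathrm{num}}$ with the following rules, where $a,b,c,d$ range over $\Gamma$.

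$$
\begin{align}
T_a([i],[0])&\to\mathit{Err}\qquad(0\le i\le m,\ a\ne u_i)\tag{6}\\
\mathit{Less}([m],\mathbf x)\land T_a(\mathbf x,[0])&\to\mathit{Err}\qquad(a\notin\{0,1\})\tag{7}\\
\mathit{Succ}(\mathbf x,\mathbf y)\land\mathit{Succ}(\mathbf y,\mathbf z)\land\mathit{Succ}(\mathbf r,\mathbf r')\land\mathit{Less}(\mathbf r,\mathbf r')\land{}\quad&\notag\\
T_a(\mathbf x,\mathbf r)\land T_b(\mathbf y,\mathbf r)\land T_c(\mathbf z,\mathbf r)\land T_d(\mathbf y,\mathbf r')&\to\mathit{Err}\qquad(d\ne f(a,b,c))\tag{8}\\
T_a(\mathbf x,\mathbf r)&\to\mathit{Err}\qquad(a\text{ rejecting})\tag{9}\\
T_a(\mathbf x,\mathbf r)&\to\mathit{Full}_{2n}(\mathbf x,\mathbf r)\tag{10}\\
\mathit{Full}_{\ell+1}(\mathbf p,\bar0)\land\mathit{Full}_{\ell+1}(\mathbf p,\bar1)&\to\mathit{Full}_\ell(\mathbf p)\qquad(0\le\ell=|\mathbf p|<2n)\tag{11}\\
S(t)\land\mathit{Err}&\to G(t)\tag{12}\\
S(t-1)\land S(t)\land\mathit{Full}_0&\to G(t)\tag{13}
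\end{align}
$$

The query is non-recursive, and $Q^0$ omits exactly rule (13). By (10) and (11), $\mathit{Full}_0$ is entailed if and only if, for all $0\le i,j<N$, the dataset contains some $T_a([i],[j])$.

Suppose $u\in L$. Let $D$ consist of $S(0)$, $S(1)$, and the $T$-facts describing the first $N$ configurations of a run witnessing (T2). Then $\mathit{Full}_0$ is entailed and $\mathit{Err}$ is not, so $G(1)\in Q(D)\setminus Q^0(D)$.

Conversely, suppose $G(\tau)\in Q(D)\setminus Q^0(D)$ for some $D$. This answer comes from (13), so $S(\tau)\in D$ and $\mathit{Full}_0$ is entailed. Then $\mathit{Err}$ is not entailed, as otherwise (12) would give $G(\tau)\in Q^0(D)$. For all $0\le i,j<N$, choose a symbol $\gamma_j(i)$ with $T_{\gamma_j(i)}([i],[j])\in D$. By (6) and (7), $\gamma_0$ has the form required in (T2). By (8), $\gamma_0,\dots,\gamma_{N-1}$ is the beginning of its run. By (9), none of these configurations is rejecting. Hence $u\in L$.

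By Lemma 2, size $0$ is invalid if and only if $u\in L$.

For $L\in$ NP, each rule has at most $5n=O(\log|u|)$ object variables, so grounding over $\{\bar0,\bar1\}$ is polynomial. The argument above uses only these instances, and so it applies to the grounded query. Finally, replace each ground rigid atom with its own nullary predicate of the same kind, EDB or IDB. The query stays non-recursive, and neither it nor the witnessing dataset mentions any object. The reduction therefore works for every $O$, and over all datasets. ∎

The dataset $\{S(0)\}$ mentions no objects, and object-ground queries meet every bound $k\ge0$. Lemmas 4–6 thus prove Theorem 3.

## 5 Related Work

Window sizes for temporal Datalog were first studied by Ronca et al. (2018b), for an algorithm that stores only input facts. The setting of this paper, Lemma 2 and Theorem 3 come from Ronca et al. (2018a). We also take two devices from that paper. Its PSpace procedure already evaluates two queries on a guessed stream, and we observe that the automata used there to bound the stream's length are unnecessary. Its reduction from containment disables a rule by giving it a large radius, as we do with (5) and (13). We neither use nor reprove its further results on containment, undecidability and uniform validity.

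Ronca (2019) and Ronca et al. (2022) develop the framework further, covering delays and rules that propagate into the past. Our comparison of proofs refers to the extended version of the 2018 paper; we have not made a detailed comparison with the proofs in these two later works.

Simulating machines by rules is classical. Chomicki and Imieliński (1988) established PSpace-hardness of query evaluation in temporal Datalog, and the encoding of positions by bit tuples is standard (Dantsin et al. 2001). For DatalogMTL, Brandt et al. (2018) reduce from non-halting of deterministic exponential-space machines, and Wałęga, Zawidzki and Cuenca Grau (2023) study the related question of whether materialisation terminates. Rules (1)–(3) belong to this tradition. What Lemma 5 adds is that, with rules (4) and (5), a simulation that is faithful only on singleton datasets decides validity over all datasets.

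Lemma 6 streamlines the construction of Benedikt and Gottlob (2010), which Ronca et al. (2018a) adapted to two objects. Naming the two objects in the rules removes the predicates that identify and compare bits. Choosing one symbol per cell removes the uniqueness check. Taking $n$ logarithmic removes the separate reduction from 3-Sat.

## 6 Conclusion and Future Work

Over a fixed object domain, the complexity bounds for window validity of forward-propagating queries follow from one decision procedure and two direct reductions. The proof also shows that the recursive lower bounds hold for window size one, queries of radius two, and a single unary input predicate. Lemma 5 uses monotonicity in an essential way, and it would be interesting to see which other static analysis problems for monotone temporal rules admit the same argument.
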